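# Low-Rank Coding with Two Gaussian Dictionaries: A Polynomial-Time Algorithm and a Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank multi-dictionary coding writes an $N\times N$ data matrix as $\Psi YW\Phi^T$. Each dictionary has $I$ atoms, and each of the $r$ factors uses about $s$ atoms per side. Selecting sub-dictionaries determines the code $YW$ only while $rs\lesssim N$. Treating the code as a sparse matrix requires $rs^2\lesssim N^2$. We ask: *how large a code can be recovered efficiently, and what does a larger dictionary cost?*

We study Gaussian dictionaries with $I\ge 2N$ and independent Bernoulli–Gaussian factors, with $r,s\le N/\mathrm{polylog}\,I$ and $s\ge\mathrm{polylog}\,I$. Exhaustive search recovers the code throughout this range. For efficient methods we identify, up to polylogarithmic factors, the threshold
$$s_*=\max\Big\{\frac{N}{\sqrt r},\ \frac{N^2}{r\sqrt I}\Big\}.$$
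Below it, a polynomial-time algorithm recovers the code exactly, and stably under Gaussian perturbations of the factors. Above it, if the perturbation has inverse-polylogarithmic size, no polynomial of polylogarithmic degree in the data does noticeably better than the pseudo-inverse. This holds even with unlimited preprocessing of the dictionaries.

## 1 Introduction

Data with two modes, such as users and products or sensors and times, can be coded with one dictionary per mode. In the low-rank model of McNeil et al. [2], the data are a sum of $r$ products $(\Psi y_k)(\Phi w_k)^T$ with sparse $y_k$ and $w_k$. Different factors may use different atoms. Ma, McNeil, Magner and Bogdanov [1] scale this model to large dictionaries. Their method, LRMDS, selects a sub-dictionary on each side and fits a rank-$r$ code on the selected atoms. Their guarantee concerns a bounded number of nonzero coefficients, which leaves open how much of the model is recoverable.

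The two standard approaches have counting limits.

- *Selecting sub-dictionaries.* When $rs\ge3N$, typically more than $N$ atoms are active on each side. Even a perfect selection then gives linearly dependent atoms, and the rank-$r$ fit does not determine the code.
- *Selecting atom pairs*, as in 2D-OMP [3]. The code has about $\min(rs^2,I^2)$ nonzero entries, while the data have $N^2$ entries. Entrywise sparsity is therefore useful only for $s\lesssim N/\sqrt r$.

Yet a single factor $\Psi y_k$ is easy to decode whenever $s\ll N/\log I$. The difficulty is that the data mix the factors, and a typical mixture uses all the active atoms.

We separate the factors first and select atoms afterwards. We also show that low-degree methods cannot go substantially further than this approach. In the random model of Section 4.1, our contributions are the following.

**• Recovery past both limits.** Our algorithm is exact for $s\le \min(s_*,N)/\mathrm{polylog}\,I$. With $I=2N$ and $r=\sqrt N$, it handles $s=N/\mathrm{polylog}\,N$. In that case every atom is active and every entry of the code is nonzero.

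**• A matching barrier.** For $s\ge s_*\,\mathrm{polylog}\,I$ and slightly perturbed factors, low-degree estimators are asymptotically no better than the pseudo-inverse. This is an unconditional theorem about polynomials. It is evidence, not proof, of hardness for all efficient algorithms.

**• The cost of a large dictionary.** Identifiability depends on $I$ only through logarithms. The threshold $s_*$ falls like $I^{-1/2}$ until $I=N^2/r$. Beyond that size, selecting atom pairs is already optimal up to logarithms, in the sense above.

## 2 Related work

**Coding with two dictionaries.** Guarantees based on restricted isometries of the two dictionaries limit the number of active rows or columns of the code [4, 5]. Dasarathy et al. [6] use sparse binary dictionaries to recover matrices whose nonzeros are spread over all rows and columns, provided there are fewer nonzeros than measurements. The first term of $s_*$ is of this kind, and our algorithm for it uses standard ideas. Lee et al. [7] treat low-rank matrices whose factors share a support. We know of no earlier efficient guarantee for this model when $rs^2\gg N^2$.

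**Separating sparse sources.** Unmixing sources that are sparse in a known dictionary goes back to Zibulevsky and Pearlmutter [8]. Without compression, the task is complete dictionary learning [9] or independent component analysis, where the fourth-cumulant operator is classical [12, 13].

The closest threshold result concerns a *single* sparse vector planted in a random subspace [10, 11]. Mao and Wein [11] locate it at $rs\approx I^{3/2}$ in our notation, which agrees with $s_*$ when $I\asymp N$. Here all $r$ directions are planted with equal strength, so the spectral statistic of [10, 11] is isotropic in expectation. The directions are also seen only through an overcomplete dictionary. Our final rounding follows the linear programs of [9, 14], and our use of fresh measurement blocks follows [15].

**Low-degree bounds.** We use the cumulant bound of Schramm and Wein [16], conditioning on a latent variable as in [17]. Our latent variable is the rotation that mixes the factors. The main estimate controls cumulants of this rotation uniformly in their order.

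## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The pseudo-inverse of $A$ is $A^\dagger$. The matrix $\mathrm{Diag}\,A$ keeps only the diagonal of $A$, and $\mathrm{top}_m(x)$ keeps the $m$ entries of $x$ that are largest in magnitude. The letters $C,c$ denote positive absolute constants that may change between occurrences.

As in [1], the *alignment matrix* is $\Psi^TX\Phi$. Running time counts arithmetic operations, eigendecompositions and linear programs of polynomial size.

## 4 Problem formulation and solutions

### 4.1 Problem formulation

All of the following objects are independent.

**Dictionaries.** The entries of $\Psi,\Phi\in\mathbb R^{N\times I}$ are i.i.d. $\mathcal N(0,1/N)$.

**Code.** Each entry of $Y\in\mathbb R^{I\times r}$ and $W\in\mathbb R^{r\times I}$ is independently $\mathcal N(0,1/s)$ with probability $s/I$, and zero otherwise. The columns of $Y$ are $y_k$ and the rows of $W$ are $w_k^T$. The code is $Z=YW$, and $\mathbb E\|Z\|_F^2=r$.

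**Perturbation.** For $\sigma\in[0,1]$, let $\tilde Y=Y+\sigma\Xi$ and $\tilde W=W+\sigma\Xi'$, where $\Xi,\Xi'$ have i.i.d. $\mathcal N(0,1/I)$ entries. Put $\tilde Z=\tilde Y\tilde W$.

**Problem definition:** *Given $\Psi$, $\Phi$, the parameters, and $X=\Psi\tilde Z\Phi^T$, estimate $Z$.*

### 4.2 Unmixing followed by selection

Fix an accuracy parameter $\ell\ge\max(2,\log I)$, and set
$$T=2\lceil\log I\rceil,\quad L=4T+2,\quad N'=\lfloor N/L\rfloor,\quad n=\Big\lfloor\frac I{2T+2}\Big\rfloor,\quad \kappa=\frac3{sI}-\frac3{I^2}.$$
Choose $L$ disjoint groups of $N'$ indices in $[N]$. For a matrix with $N$ rows, a subscript $h$ selects the rows in group $h$ and multiplies them by $\sqrt{N/N'}$. Also choose disjoint batches $\mathcal B_0,\dots,\mathcal B_T\subset[I]$, each consisting of $n$ pairs of atoms.

If $s\sqrt r\le N/\ell^4$, we threshold alignment matrices, as detailed in Section A.3. Otherwise we run Algorithm 1.

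> **Algorithm 1: Unmix, then select**
>
> 1. Use the SVD to write $X=UV^T$ with $U,V\in\mathbb R^{N\times r}$ and $U^TU=V^TV$.
> 2. For $h\le L$, form the left sketch $\Psi_h^TU_h$ and the right sketch $\Phi_h^TV_h$.
> 3. For each seed atom $i\in\mathcal B_0$:
>    - Let $A$ be the outer product of the $i$-th rows of left sketches 1 and 2.
>    - For $t=1,\dots,T$, take sketches $4t-1,\dots,4t+2$, on the right if $t$ is odd and on the left if $t$ is even. For each pair $(j,j')$ in $\mathcal B_t$, let $z^a\in\mathbb C^r$ be row $j$ plus $\mathrm i$ times row $j'$ of the $a$-th of these four sketches. Update
>    $$A\leftarrow\frac1{2n\kappa}\,\mathrm{Re}\sum_{\text{pairs}}\big((z^1)^TAz^2\big)\,z^3(z^4)^T.\tag{1}$$
>    - If the two largest eigenvalues of $(A+A^T)/2$ differ by at least $1/(2s)$, record its top unit eigenvector.
> 4. Keep a maximal family $x_1,x_2,\dots$ of recorded vectors with $|\langle x_k,x_l\rangle|\le1/2$ for $k\ne l$.
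> 5. Set $\hat y_k=\mathrm{top}_{2s}(\Psi^TUx_k)$ and $\hat w_k=\mathrm{top}_{2s}(\Phi^TVx_k)$. These form $\hat Y$ and $\hat W$.
> 6. If $\sigma>0$, cap the singular values of $\hat Y$ at 2 and return $\hat Y\hat W$.
> 7. If $\sigma=0$, replace each $\hat y_k$ by the minimizer of $\|y\|_1$ subject to $\Psi y\in\mathrm{col}(U)$ and $\langle\hat y_k,y\rangle=1$. Treat $\hat w_k$ likewise, using $\Phi$ and $V$. Return $\hat Y(\Psi\hat Y)^\dagger X(\hat W\Phi^T)^\dagger\hat W$.

In the unknown basis of the factors, update (1) is an unbiased estimate of $\mathrm{Diag}\,A$. Repeating it removes the off-diagonal part of the seed and leaves approximately $\mathrm{diag}(Y_{i1}^2,\dots,Y_{ir}^2)$. The top eigenvector then identifies the factor that uses atom $i$ most strongly. Alternating between the two dictionaries makes the unknown change of basis cancel exactly.

### 4.3 Theoretical analysis

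**Parameter range.** For a sufficiently large absolute constant $C_0$, we assume
$$I\ge2N,\qquad \ell^{C_0}\le s\le N/\ell^{C_0},\qquad 1\le r\le N/\ell^{C_0}.\tag{A}$$

**Theorem 4.1 (Identifiability).** *Under (A), an exhaustive search returns, with probability at least $1-1/I$, a matrix $\hat Z$ with*
$$\|\hat Z-Z\|_F\le C(\sigma+1/\ell)\sqrt r.\tag{2}$$

**Theorem 4.2 (Efficient recovery).** *Assume (A) and $s\le s_*/\ell^{C_0}$. With probability at least $1-1/I$, the polynomial-time procedure of Section 4.2 satisfies (2). If $\sigma=0$, it returns $Z$ exactly.*

**Theorem 4.3 (Low-degree barrier).** *Assume (A) and $\sigma>0$. Let $D\ge1$, $\lambda\ge(2D/\sigma)^{C_0}$ and $s\ge\lambda s_*$. With probability at least $1-1/I$ over the dictionaries, every matrix $f(X)$ whose entries are polynomials of degree at most $D$ in $X$ satisfies*
$$\mathbb E\big[\|f(X)-Z\|_F^2\,\big|\,\Psi,\Phi\big]\ \ge\ r\Big(1-(1+\lambda^{-1/2})\frac{N^2}{I^2}\Big).$$
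*The coefficients of $f$ may depend arbitrarily on $\Psi$ and $\Phi$.*

For comparison, the pseudo-inverse estimate $\Psi^\dagger X(\Phi^\dagger)^T$ has mean squared error $r\big(1-(1-2\sigma^2-\sigma^4)N^2/I^2\big)$. For small $\sigma$ and large $\lambda$, it essentially attains the bound.

## 5 Comparison with existing approaches

We report no experiments. The table compares the largest admissible $s$ at rank $r=\sqrt N$, ignoring logarithms.

| Approach | $I=2N$ | $I=N^{5/4}$ | $I=N^{3/2}$ |
|---|---|---|---|
| Sub-dictionary selection (counting limit) | $N^{1/2}$ | $N^{1/2}$ | $N^{1/2}$ |
| Entrywise sparsity (counting limit) | $N^{3/4}$ | $N^{3/4}$ | $N^{3/4}$ |
| **Theorem 4.2** | $N$ | $N^{7/8}$ | $N^{3/4}$ |
| Exhaustive search | $N$ | $N$ | $N$ |

In the last two columns, Theorem 4.3 rules out low-degree recovery between the last two rows.

In general, let $r=N^a$, $s=N^b$ and $I=2N^\gamma$, with $0<a,b<1$ and $\gamma\ge1$, and let $\sigma=1/\log N$. The critical exponent is
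$$b_*=\max\{1-a/2,\ 2-a-\gamma/2\}.$$
For $b<b_*$, the relative error of our algorithm tends to zero. For $b>b_*$, there is an $\varepsilon>0$ such that every estimator of degree $N^\varepsilon$ has relative mean squared error at least $3/4-o(1)$.

## 6 Conclusion

For Gaussian dictionaries and random sparse factors, low rank allows efficient recovery well beyond the limits of atom selection and entrywise sparsity. The gain shrinks polynomially as the dictionaries grow, and low-degree methods cannot avoid this loss. Our proofs assume modes of equal size and factors of equal expected strength, and the lower bound needs a nonzero perturbation. Structured dictionaries, and data with three or more modes, remain open.

# Supplemental Material

## A Proofs

Assumption (A) holds throughout. It forces $I$ and $\ell$ to be large, and the constants $C$ do not depend on $C_0$. "With high probability" means with probability $1-O(I^{-2})$. We use standard Gaussian estimates from [19].

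### A.1 Tools

Write $\xi\prec B$ if $\|\xi\|_{L^q}\le q^CB$ for all $q\ge\log I$. This relation is preserved by products and by maxima of $I^{O(1)}$ variables. It implies $|\xi|\le\ell^CB$ with probability $1-I^{-20}$.

After symmetrization and dilation, the matrix Rosenthal inequality [18, Theorem A.1] gives the following. Let $M_j$ be independent complex matrices, whose number and dimensions are at most $I^2$. Suppose that $\|M_j\|\prec B$, and that $\sum\mathbb EM_jM_j^*$ and $\sum\mathbb EM_j^*M_j$ have norm at most $\Sigma^2$. Then
$$\Big\|\sum_j(M_j-\mathbb EM_j)\Big\|\prec\Sigma+B.\tag{R}$$
Scalars and vectors are special cases, and we may always take $\Sigma^2=\sum\mathbb E\|M_j\|^2$.

For $q=\log I$ we also have
$$\|\xi\xi'\|_{L^2}\le C\big(\|\xi\|_{L^2}+I^{-1/2}\|\xi\|_{L^q}\big)\|\xi'\|_{L^q}.\tag{H}$$
Indeed, Hölder's inequality bounds the left side by $\|\xi\|_{L^2}^{1-\theta}\|\xi\|_{L^q}^\theta\|\xi'\|_{L^q}$ with $\theta=2/(q-2)$, and $I^{\theta/2}\le C$.

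**Lemma A.1 (Typical instances).** *With high probability the following hold, together with their analogues for $W^T$ and $\Phi$.*

*(a) Each column of $Y$ has at most $2s$ nonzeros, and each row has at most $C(rs/I+\ell)$. The entries of $Y$ are at most $C\sqrt{\ell/s}$ in magnitude. The rows of $\tilde Y$ have norm at most $C\ell\sqrt{r/I+1/s}$.*

*(b) The singular values of $Y$ and $\Psi Y$ are within $\ell^{-5}$ of $1$. Those of $\tilde Y$ and $\Psi\tilde Y$ are within $\ell^{-5}$ of $\sqrt{1+\sigma^2}$. Also $\|\Xi\|,\|\Psi\Xi\|\le2$.*

*(c) The restricted isometry constant of $\Psi$ of order $4s$ is at most $\ell^{-5}$, and $\|\Psi\|\le\sqrt I$.*

*Proof.* Part (a) follows from Chernoff and Gaussian tail bounds, and (c) is standard. A row $u$ of $Y$ or $\tilde Y$ has $\|u\|^2\prec r/I+1/s$ by (R). Moreover $I\,\mathbb E\|u\|^2uu^T\preceq C(r/I+1/s)\,\mathrm{Id}$. By (R), the Gram matrices of $Y$ and $\tilde Y$ therefore deviate from their means by $\prec\sqrt{r/I+1/s}$. Finally, $\Psi$ distorts a fixed $r$-dimensional subspace by a factor $1\pm C\sqrt{(r+\ell)/N}$. ∎

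In particular, $\|\tilde Y\|,\|\tilde W\|\le3/2$. Since $\tilde Z-Z=\sigma(\Xi\tilde W+Y\Xi')$, both $\|\tilde Z-Z\|_F$ and $\|\Psi(\tilde Z-Z)\Phi^T\|_F$ are at most $C\sigma\sqrt r$.

### A.2 Proof of Theorem 4.1

Consider all pairs $(Y',W')$ with $2s$-sparse factors, entries in $I^{-3}\mathbb Z$, and $\|Y'\|,\|W'\|\le2$. There are at most $e^{Crs\log I}$ of them. Among those with $\|\Psi Y'\|\le2$, minimize the residual $\|X-\Psi Y'W'\Phi^T\|_F$, and return $Y'W'$. By Lemma A.1, rounding $(Y,W)$ gives a feasible pair with residual at most $C\sigma\sqrt r+C/I$.

Condition on the factors, fix a pair, and let $\Delta=Y'W'-\tilde Z$. Then $\|\Delta\|\le7$, and for a feasible pair also $\|\Psi\Delta\|\le7$. The lower tail of a Gaussian quadratic form gives
$$\Pr\big(\|\Psi\Delta\|_F^2\le\tfrac12\|\Delta\|_F^2\big)\le\exp\big(-cN\|\Delta\|_F^2/\|\Delta\|^2\big).$$
Apply this to $\Psi$, and then to $\Phi$ conditionally on $\Psi$. By a union bound, with high probability every feasible pair with $\|\Delta\|_F^2\ge Crs\log I/N$ has residual at least $\|\Delta\|_F/2$. The minimizer therefore satisfies (2). ∎

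### A.3 Proof of Theorem 4.2 when $s\sqrt r\le N/\ell^4$

Let $\mathcal P_h(E)=\Psi_h^T\Psi_hE\Phi_h^T\Phi_h$. The matrix $\mathcal P_h(\tilde Z)$ is the alignment matrix of a diagonal block of $X$, so it is computable.

For a fixed vector $u$, Bernstein's inequality gives $\|(\Psi_h^T\Psi_h-\mathrm{Id})u\|_\infty\le\mu\|u\|$ with probability $1-I^{-20}$, where $\mu=C\ell/\sqrt N$. Apply the corresponding bound for $\Phi_h$ to the rows of a fixed matrix $E$. Then apply this bound to the columns of $E\Phi_h^T\Phi_h$. With probability $1-I^{-18}$,
$$\|\mathcal P_h(E)-E\|_{\max}\le\mu^2\|E\|_F+2\mu\|E\|_{\rm line},\tag{3}$$
where $\|E\|_{\rm line}$ is the largest Euclidean norm of a row or column.

**The case $\sigma>0$.** By (3) and Lemma A.1,
$$\|\mathcal P_1(\tilde Z)-\tilde Z\|_{\max}\le\theta:=\ell^3\big(\sqrt r/N+1/\sqrt{Ns}\big).$$
Let $\hat Z$ keep the entries of $\mathcal P_1(\tilde Z)$ larger than $2\theta$ in magnitude. On the support of $Z$, the error in an entry is at most $3\theta+|\tilde Z_{ij}-Z_{ij}|$. Off the support it is at most $2|\tilde Z_{ij}|$. The support has at most $4rs^2$ entries, so (2) follows.

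**The case $\sigma=0$.** Each row and column of $Z$ has at most $Cs(rs/I+\ell)$ nonzeros. For $E$ supported within the support of $Z$, the right side of (3) is therefore at most $\|E\|_{\max}/8$.

Start from $Z_0=0$ and $t_0=2$. Obtain $Z_h$ from $Z_{h-1}+\mathcal P_h(Z-Z_{h-1})$ by zeroing all entries of magnitude at most $t_{h-1}/8$, and put $t_h=t_{h-1}/4$. Each round uses fresh rows of the dictionaries. By induction, $Z_h$ is supported within the support of $Z$, and $\|Z_h-Z\|_{\max}\le t_h$.

We have $t_L\le2I^{-11}$. A nonzero entry of $Z$ contains a product of two independent Gaussians, so it has magnitude at most $x$ with probability at most $C\sqrt{sx}$. Hence $Z_L$ has exactly the support of $Z$ with high probability. We finish by solving $\Psi\hat Z\Phi^T=X$ on this support.

To see that the solution is unique, replace thresholding by restriction to the support, and run the iteration on each matrix unit in the support. This gives a linear map $\mathcal R$ with $\|\mathcal R(\Psi E\Phi^T)-E\|_{\max}\le4^{-L}I^2\|E\|_{\max}$ for all $E$ on the support. Since $4^{-L}I^2<1$, the system is injective. ∎

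### A.4 Proof of Theorem 4.2 when $s\sqrt r>N/\ell^4$

In this case the hypotheses give
$$rs\sqrt I\le N^2\ell^{-C_0},\qquad \sqrt{rI}\le N\ell^{4-C_0},\qquad rs\ge N.\tag{4}$$

**The hidden basis.** Write $U=\Psi\tilde YK$ and $V=\Phi\tilde W^TK^{-T}$. By Lemma A.1(b), the singular values of $K$ are $1\pm C\ell^{-5}$. So $K$ and $K^{-T}$ are both within $C\ell^{-5}$ of one orthogonal matrix $Q$.

Let $A_0,\dots,A_T$ be the iterates that Step 3 would produce from the sketches $\Psi_h^T\Psi_h\tilde Y$ and $\Phi_h^T\Phi_h\tilde W^T$. By induction, the computed iterate is $K^TA_tK$ for even $t$ and $K^{-1}A_tK^{-T}$ for odd $t$. Our goal is to compare $A_T$ with
$$\Delta_i=\mathrm{diag}(Y_{i1}^2,\dots,Y_{ir}^2).$$

We first replace each sketch by one with independent noise. Set $\tau=8/\sqrt{N'}$ and $q=20\lceil\log I\rceil$.

**Lemma A.2 (Comparison).** *Fix $\tilde Y$ with $\|\tilde Y\|\le3/2$. Let $F$ be an affine map into a normed space, and let $G$ be a standard Gaussian $I\times r$ matrix. Then*
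$$\mathbb E\|F(\Psi_h^T\Psi_h\tilde Y)\|^q\le2\,\mathbb E\|F(\tilde Y+\tau G)\|^q.$$

*Proof.* Let $\Psi'$ be an independent copy of $\Psi_h$. By Jensen's inequality, replacing $\Psi_h^T\Psi_h-\mathrm{Id}$ by $\Psi_h^T\Psi_h-\Psi'^T\Psi'$ can only increase the expectation of a convex function. The latter matrix has the law of $\Psi_h^T\Psi'+\Psi'^T\Psi_h$. By convexity we may replace it by $2\Psi_h^T\Psi'$.

Given $\Psi'$, the rows of $2\Psi_h^T\Psi'\tilde Y$ are independent centered Gaussians. Their covariance is at most $\zeta^2\tau^2\,\mathrm{Id}$, where $\zeta=\|\Psi'\tilde Y\|/4$. Another use of Jensen's inequality replaces this matrix by $\zeta\tau G$. Now
$$F(\tilde Y+\zeta\tau G)=\tfrac{1+\zeta}2F(\tilde Y+\tau G)+\tfrac{1-\zeta}2F(\tilde Y-\tau G).$$
Its $L^q$ norm over $G$ is thus at most $\max(1,\zeta)$ times that of $F(\tilde Y+\tau G)$. Since $r,q\le cN'$, we have $\|\zeta\|_{L^q}\le3/4$, and so $\mathbb E\max(1,\zeta)^q\le2$. ∎

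In the *idealized model*, the sketches are $\tilde Y+\tau G_h$ and $\tilde W^T+\tau G_h'$, with independent standard Gaussian matrices. The batches are disjoint, so in this model the seed and the $T$ updates are independent. Define
$$v=\tau^2+2/I,\qquad \rho=\sqrt r\,v+\sqrt{r/(sI)}+1/s,$$
$$\eta=\max\big\{rs\sqrt I\,v^2,\ \sqrt{rI}\,v,\ \sqrt{rv},\ \sqrt{sv},\ s^{-1/2}\big\}.$$
Since $1/N\le v\le C\ell/N$, conditions (A) and (4) give $\eta\le\ell^{-C_0/3}$ and $1/I\le v\le1/s\le rv$. Expanding $\rho$ term by term gives
$$\sqrt s\,\rho\le3\eta,\qquad s\sqrt{rs}\,v\rho\le3\eta.\tag{5}$$
We measure the iterates in the norm
$$\|A\|_\star=\max\Big\{\frac{\|A\|_F}{rv},\ \frac{\|\mathrm{Diag}\,A\|_F}{\rho},\ s\|\mathrm{Diag}\,A\|\Big\}.$$

**Lemma A.3 (One update).** *In the idealized model, $\|A_0\|_\star\prec1$. For a fixed real matrix $A$, update (1) equals $\mathrm{Diag}\,A+\mathcal E$, where*
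$$\|\mathcal E\|_\star\prec\eta\|A\|_\star,\qquad \|\mathcal E\|\prec\eta\big(\|A\|+\|A\|_\star/s\big).$$

*Proof.* **The mean.** Each $z^a$ is $u$ plus independent centered noise, where $u=\tilde y+\mathrm i\tilde y'$ for two independent rows $\tilde y,\tilde y'$ of the factor matrix. The coordinates of $u$ are independent, with $\mathbb Eu_k=\mathbb Eu_k^2=0$ and $\mathbb Eu_k^4=2\kappa$. Hence
$$\mathbb E\,z^1\otimes z^2\otimes z^3\otimes z^4=2\kappa\sum_ke_k^{\otimes4},$$
and (1) has mean $\mathrm{Diag}\,A$. Its prefactor is at most $Cs\log I$.

**The rank-one terms.** For $z=z^a$ we have
$$\mathbb E|z_k|^2\le2v,\qquad \mathbb E|z_k|^4\le C\big(v^2+1/(sI)\big),\qquad |z_k|\prec s^{-1/2}.$$
Applying (R) to $\sum z_ke_k$ and to $\sum|z_k|^2e_k$ gives $\|z\|^2\prec rv$ and $\|z\|_4^2\prec\rho$. Therefore $\|z^3(z^4)^T\|_\star\prec1$. The same argument applies to $A_0$.

**The weights.** Put $\omega=(z^1)^TAz^2$ and $B_0=v\|A\|_F+\|\mathrm{Diag}\,A\|_F/\sqrt{sI}$. We claim that
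$$\|\omega\|_{L^2}\le CB_0,\qquad \omega\prec B:=B_0+\|A\|/s.\tag{6}$$
The terms of $\omega$ belonging to different index sets $\{k\}$ or $\{k,l\}$ are orthogonal, which gives the first bound. The diagonal terms satisfy the second bound by (R).

For the off-diagonal part $A'$, decoupling [20, Theorem 3.1.1] lets us replace $z^2$ by an independent copy $z'$, at the cost of an absolute constant in every $L^q$ norm. Conditionally on $z'$, (R) bounds the form by $\sqrt v\|A'z'\|+s^{-1/2}\|A'z'\|_\infty$. The rows and columns of $A'$ have norm at most $\|A\|$, so (R) also gives
$$\|A'z'\|\prec\sqrt v\|A\|_F+s^{-1/2}\|A\|,\qquad \|A'z'\|_\infty\prec s^{-1/2}\|A\|.$$
Since $v\le1/s$, this proves (6).

**The norm $\|\cdot\|_\star$.** Normalize $\|A\|_\star=1$. By (5) and (6),
$$s\sqrt I\,\|\omega\|_{L^2}\le C\big(rs\sqrt Iv^2+\sqrt s\rho\big)\le C\eta,\qquad s\omega\prec\eta.$$
The norm $\|\cdot\|_\star$ is a maximum of $r+2$ Euclidean seminorms. Apply (R) in each of them to the $n$ summands $\omega z^3(z^4)^T$, and bound the variance by (H). The centered sum is $\prec\eta/s$, which proves the first assertion.

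**The operator norm.** For a unit vector $x$, we have $\|x^*z^3\|_{L^2}\le\sqrt{2v}$ and $x^*z^3\prec1$. For $M=\omega z^3(z^4)^T$, inequality (H) then gives
$$\mathbb E\,x^*MM^*x\le(\log I)^C\,v\cdot B^2rv,$$
and likewise for $M^*M$. Also $\|M\|\prec Brv\le B\sqrt{rI}\,v$. By (R) and $\|A\|_F\le\sqrt r\|A\|$,
$$\|\mathcal E\|\prec s\sqrt{rI}\,vB\le rs\sqrt Iv^2\|A\|+\sqrt{rs}\,v\rho\|A\|_\star+\sqrt{rI}\,v\|A\|.$$
The second assertion follows from (5). ∎

**Lemma A.4 (All updates).** *In the actual model, with high probability $\|A_T-\Delta_i\|\le1/(s\ell^4)$ for every seed $i$.*

*Proof.* Work first in the idealized model. Let $m_t$ and $a_t$ be the $L^q$ norms of $\|A_t\|_\star$ and $\|A_t\|$. Write $A_t=\mathrm{Diag}\,A_{t-1}+\mathcal E_t$. Lemma A.3, applied conditionally, gives
$$m_t\le(1+\delta)m_{t-1},\qquad a_t\le\delta a_{t-1}+(1+\delta)m_{t-1}/s,\qquad \delta=\ell^C\eta.$$
Here $a_0\le m_0\le\ell^C$ and $\delta T\le1/4$. Hence $m_t\le2m_0$ for all $t\le T$, and $a_{T-1}\le9m_0/s$. Now
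$$A_T-\mathrm{Diag}\,A_0=\mathcal E_T+\sum_{t<T}\mathrm{Diag}\,\mathcal E_t.$$
By Lemma A.3 its operator norm is at most $\ell^C\eta/s$ in $L^q$. Each coordinate of a seed row is $Y_{ik}$ plus a centered Gaussian of variance at most $v$. Thus $\|\mathrm{Diag}\,A_0-\Delta_i\|\prec\sqrt{v/s}\le\eta/s$.

Return to the actual model, and condition on $Y,W,\Xi,\Xi'$ with $\|\tilde Y\|,\|\tilde W\|\le3/2$. The $L$ sketches in use are then independent, and $A_T-\Delta_i$ is affine in each of them. Replace them one at a time using Lemma A.2. This increases the $q$-th moment by at most $2^L\le2^q$. Average over the conditioning, and apply Markov's inequality and a union bound over seeds. ∎

**Finding every factor.** By Lemmas A.1 and A.4, the symmetrized final iterate is within $C/(s\ell^4)$ of $Q^T\Delta_iQ$. If it passes the gap test, the Davis–Kahan theorem puts its top eigenvector within $C\ell^{-4}$ of some $\pm Q^Te_k$.

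Conversely, fix $k$. For a standard Gaussian $g$, choose $u\ge0$ with $\Pr(g^2>u)=\min\{1,I/(2rs)\}$. We have $\Pr(g^2>u+1)\ge c\Pr(g^2>u)$. So each seed independently satisfies
$$Y_{ik}^2>(u+1)/s\quad\text{and}\quad Y_{il}^2\le u/s\ \text{ for all }l\ne k$$
with probability at least $c\min(s/I,1/r)$. Such a seed passes the test and yields factor $k$. There are at least $cI/\log I$ seeds, so by (A), with high probability every factor has one. Step 4 therefore keeps exactly one vector per factor.

After relabeling the factors and changing the signs of pairs $(y_k,w_k)$, we have $\|Ux_k-\Psi y_k\|\le C(\sigma+\ell^{-4})$. Let $S'$ be the union of the supports of $\hat y_k$ and $y_k$. By the definition of $\mathrm{top}_{2s}$ and Lemma A.1(c),
$$\|\hat y_k-y_k\|\le2\|(\Psi^TUx_k-y_k)_{S'}\|\le C(\sigma+\ell^{-4}).\tag{7}$$
The same holds for $\hat w_k$. Capping singular values is the Frobenius projection onto a convex set that contains $Y$, so it does not increase $\|\hat Y-Y\|_F$. The identity $\hat Y\hat W-YW=\hat Y(\hat W-W)+(\hat Y-Y)W$ now gives (2).

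**Exact recovery for $\sigma=0$.** Fix $k$. Let $S$ be the support of $y_k$, let $Y'$ consist of the other columns of $Y$, and put $m=\lceil s/\ell^2\rceil$. Below, a set subscript selects rows. With high probability, for all $k$, three facts hold.

1. $\|Y'_S\|\le\ell^{-4}$. Indeed $S$ is independent of $Y'$, and (R) gives $\|Y'_S\|^2\prec(r+s)/I+1/s$.

2. $\|Y_F\|\le1/4$ for every set $F$ of $m$ rows. Condition on supports satisfying Lemma A.1(a). The variances in any row or column of $Y_F$ sum to at most $C/\ell^2$. The noncommutative Khintchine inequality then gives $\mathbb E\|Y_F\|\le C/\sqrt\ell$. The norm is $s^{-1/2}$-Lipschitz in the underlying standard Gaussians, so concentration permits a union bound over the $I^m$ sets.

3. Every $e\in\ker\Psi$ satisfies $\|e\|\le C\sqrt{\ell/N}\,\mathrm{dist}_{\ell_1}(e,\mathcal V)$, where $\mathcal V=\mathrm{col}(Y)+\mathbb R^S$. Indeed, the unit vectors within $\ell_1$ distance $c\sqrt{N/\ell}$ of $\mathcal V$ have Gaussian width at most $\sqrt{\dim\mathcal V}+Cc\sqrt N\le\sqrt N/2$. By Gordon's escape theorem, a set of this width misses $\ker\Psi$ with probability $1-Ce^{-cN}$.

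Let $h$ satisfy $\Psi h\in\mathrm{col}(U)$ and $\langle\hat y_k,h\rangle=0$. Write $h=\beta y_k+Y'x+e$ with $e\in\ker\Psi$, and put $H=\|h_{S^c}\|_1$. Fact 3 gives $\|e\|\le C\sqrt{\ell/N}\,H$.

Let $F$ index the $m$ largest entries of $h_{S^c}$. Off $S\cup F$ we have $Y'x=h-e$, and there $h$ has Euclidean norm at most $H/\sqrt m$. By Facts 1 and 2, the restriction of $Y'$ to these rows has smallest singular value at least $1/2$. Hence $\|x\|\le C\ell H/\sqrt s$.

The constraint $\langle\hat y_k,h\rangle=0$, together with (7) and Fact 1, gives $|\beta|\le C(\ell^{-4}\|x\|+\|e\|)$. Consequently
$$\|h_S\|_1\le C\sqrt s\,\big(\ell^{-4}\|x\|+\|e\|\big)\le H/2.$$
This holds for every feasible direction $h$, so $y_k/\langle\hat y_k,y_k\rangle$ is the unique minimizer in Step 7. The same argument applies to $w_k$. The formula in Step 7 cancels the scalings and returns $YW$. ∎

### A.5 Proof of Theorem 4.3

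Let $O$ be a Haar-distributed $r\times r$ orthogonal matrix with rows $o_k$, and put $H_p=\sum_ko_k^{\otimes p}$. We write $\mathrm{cum}$ for the tensor of joint cumulants.

**Lemma A.5 (Cumulants of a random basis).** *Let $p_1,\dots,p_m$ be positive even integers with sum $d$, and let $r\ge d^2$. Then*
$$\|\mathrm{cum}(H_{p_1},\dots,H_{p_m})\|_F\le d^{Cd}\,r^{1-d/4}.$$

*Proof.* For a pairing $\alpha$ of $[d]$, let $\delta_\alpha$ be the corresponding product of Kronecker deltas. Its Frobenius norm is $r^{d/4}$. We show that the cumulant is $\sum_\alpha c_\alpha(r)\delta_\alpha$ with $|c_\alpha(r)|\le d^{Cd}r^{1-d/2}$. This suffices, since there are at most $d^{d}$ pairings.

**A crude bound for complex $r$.** Consider the mixed moment of any subfamily of the $H_{p_j}$, with $e$ tensor slots in total. It is the orthogonal projection of $\bigotimes_j\sum_ke_k^{\otimes p_j}$ onto the invariant tensors, which are spanned by the pairings [21]. Its coefficient vector is thus $\mathcal G(r)^{-1}u(r)$. Here $\mathcal G_{\alpha\beta}(r)=r^{\#\text{loops}(\alpha,\beta)}$, and each entry of $u(r)$ is a power of $r$ with exponent at most $e/2$.

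Replace $r$ by a complex number $z$ with $|z|\ge d^2$. The diagonal entries of $\mathcal G(z)$ are $z^{e/2}$, and each absolute row sum equals
$$\prod_{j<e/2}(|z|+2j)\le1.3\,|z|^{e/2}.$$
By diagonal dominance, $\mathcal G(z)$ is invertible and all moment coefficients are at most 2 in modulus. The moment–cumulant formula now shows that each $c_\alpha$ is a rational function, bounded by $d^{Cd}$ on $|z|\ge d^2$.

**The order at infinity.** Keep $d$ fixed and let $r\to\infty$. Give the $d/2$ pairs of $\alpha$ distinct indices. The resulting entry of the cumulant is $c_\alpha(r)$, and it involves only $d/2$ columns of $O$. Realize these columns as $G(G^TG)^{-1/2}$, with $G$ an $r\times d/2$ standard Gaussian matrix.

The relevant entry of $H_{p_j}$ is then $r^{1-p_j/2}F_j(\bar\xi)$. Here $\bar\xi$ lists the sample means of finitely many monomials in the rows of $G$, and $F_j$ is smooth near $\mathbb E\bar\xi$. We have $|F_j(\bar\xi)|\le r^d$, and $\bar\xi-\mathbb E\bar\xi$ is $O(r^{-1/2})$ in every $L^p$. Replacing each $F_j$ by its Taylor polynomial of degree $2m$ therefore changes their joint cumulant by $O(r^{-m})$.

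By the Leonov–Shiryaev formula [22], a joint cumulant of $m$ monomials in sample means is a sum of products of cumulants, over partitions that connect all $m$ monomials. A block of $b$ sample means contributes $O(r^{1-b})$, and connectivity forces $\sum(b-1)\ge m-1$. The joint cumulant of the $F_j$ is thus $O(r^{1-m})$, and $c_\alpha(r)=O(r^{1-d/2})$.

**Combining the two.** The rational function $z^{d/2-1}c_\alpha(z)$ is analytic on $|z|\ge d^2$, including at infinity. It is at most $d^{Cd}$ on the circle $|z|=d^2$. The maximum modulus principle gives the required bound. ∎

**Fixing the dictionaries.** With high probability, the atoms $\psi_i$ of $\Psi$ satisfy
$$\|\psi_i\|\le2,\qquad|\langle\psi_i,\psi_j\rangle|\le\mu:=C\sqrt{\log I/N}\ \ (i\ne j),\qquad\Psi\Psi^T\succeq\frac I{25N}\mathrm{Id},$$
and likewise for $\Phi$. Fix such dictionaries. No other property of them is used.

Let $Z^\perp$ be the orthogonal projection of $Z$ onto the kernel of $E\mapsto\Psi E\Phi^T$. The entries of $Z$ are uncorrelated with variance $r/I^2$, so $\mathbb E\|Z^\perp\|_F^2=r(1-N^2/I^2)$. Projecting an estimator preserves its degree and does not increase its error. It therefore suffices to bound the error in estimating $Z^\perp$.

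**An additive Gaussian model.** Take $O$ independent of everything else. Then $X=(\Psi\tilde YO)(\Phi\tilde W^TO)^T$. Put $\bar\Psi=\sigma^{-1}\sqrt I\,(\Psi\Psi^T)^{-1/2}\Psi$, with columns $\bar\psi_i$, and define $\bar\Phi$ similarly. The prefactor of $\Psi$ has norm at most $5\sqrt N/\sigma$. The pair $(\bar\Psi\tilde YO,\bar\Phi\tilde W^TO)$ equals
$$\Theta=(\bar\Psi YO,\ \bar\Phi W^TO)$$
plus standard Gaussian noise independent of $(Y,W,O)$. The estimator $f$ has degree at most $2D$ in this pair.

Schramm and Wein [16, Theorem 2.2] prove the following for such a model. A polynomial of degree at most $2D$ estimates a scalar $x$ with mean squared error at least
$$\mathbb Ex^2-\sum_{d\le2D}\frac1{d!}\,\|\mathrm{cum}(x,\Theta,\dots,\Theta)\|_F^2,$$
where the $d$-th term has $d$ copies of $\Theta$. Summing over the entries of $Z^\perp$,
$$\mathbb E\|f(X)-Z\|_F^2\ge r\Big(1-\frac{N^2}{I^2}\Big)-\sum_{d\le2D}\|\mathcal K_d\|_F^2,\qquad\mathcal K_d=\mathrm{cum}(Z^\perp,\Theta,\dots,\Theta).\tag{8}$$

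**Conditioning on the rotation.** By the law of total cumulance [23], $\mathcal K_d$ is a sum over the partitions of its $d+1$ arguments. Each term is the joint cumulant, over $O$, of the conditional cumulants of the blocks.

Given $O$, the $r$ factors contribute independently. A block with $p$ copies of $\Theta$ therefore has conditional cumulant $\mathcal C_p\otimes H_p$. If it also contains $Z^\perp$, we call it the root, and its conditional cumulant is $\mathcal C_p^0\otimes H_p$. The tensors $\mathcal C_p$ and $\mathcal C_p^0$ are deterministic.

Let $\chi_p$ be the $p$-th cumulant of an entry of $Y$. It vanishes for odd $p$, and $|\chi_p|\le p^{Cp}(s/I)s^{-p/2}$. Embed the two sets of atoms in orthogonal copies of $\mathbb R^N$. Then
$$\mathcal C_p=\chi_p\Big(\sum_i\bar\psi_i^{\otimes p}+\sum_j\bar\phi_j^{\otimes p}\Big).$$
The tensor $\mathcal C_p^0$ is the projection $\perp$, in the indices $(i,j)$, of
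$$\sum_{E\subseteq[p]}\chi_{|E|+1}\,\chi_{p-|E|+1}\ \bar\psi_i^{\otimes E}\otimes\bar\phi_j^{\otimes([p]\setminus E)}.$$
To see this, note that an exponential tilt by a linear function of $(\bar\Psi y_k,\bar\Phi w_k)$ leaves all coordinates independent. The tilted mean of $Y_{ik}W_{kj}$ thus factorizes.

Only partitions in which every block has even $p\ge4$ contribute:

- Blocks with odd $p$ vanish, as does a root with $p=0$.
- A root with $p=2$ lies in the product of the row spaces of $\Psi$ and $\Phi$, so the projection removes it.
- Any other block with $p=2$ is deterministic, because $H_2=\mathrm{Id}$. It makes the outer cumulant vanish.

Put $\theta=N/(\sigma^2s\sqrt r)$. For even $p\ge4$ we have $\|\sum_i\psi_i^{\otimes p}\|_F^2\le4^pI+I^2\mu^p$, and $s^2\mu^p\le1$ by (A). Hence
$$r^{-p/2}\|\mathcal C_p\|_F^2\le p^{Cp}\theta^p\Big(1+\frac{s^2}I\Big),\qquad r^{-p/2}\|\mathcal C_p^0\|_F^2\le p^{Cp}\theta^p\frac{s^2}{I^2}.$$

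**Summing.** Lemma A.5 applies, since $\sqrt r\ge\lambda N/s\ge2D$. There are at most $d^{Cd}$ partitions, and each contributing one has at most $d/4-1$ blocks besides the root. So $\mathcal K_d=0$ for $d<4$. For $d\ge4$,
$$\|\mathcal K_d\|_F^2\le d^{Cd}\,r^2\frac{s^2}{I^2}\,\theta^d\Big(1+\frac{s^2}I\Big)^{d/4-1}\le r\,\frac{N^2}{\sigma^4I^2}\,d^{Cd}\beta^{d-2},$$
where
$$\beta=\theta\Big(1+\frac{s^2}I\Big)^{1/4}\le\frac1{\sigma^2}\bigg[\frac N{s\sqrt r}+\Big(\frac{N^2}{rs\sqrt I}\Big)^{1/2}\bigg]\le\frac2{\sigma^2\sqrt\lambda}.$$
The two terms in brackets correspond to the two terms of $s_*$.

For $4\le d\le2D$ we have $d^{Cd}\le(2D)^{2C(d-2)}$. Since $\lambda\ge(2D/\sigma)^{C_0}$, the sum in (8) is dominated by a geometric series, and it is at most
$$r\,\frac{N^2}{I^2}\cdot\frac{(2D)^C}{\sigma^8\lambda}\le r\,\frac{N^2}{I^2}\,\lambda^{-1/2}.$$
Substituting into (8) proves the theorem. ∎
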